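# Beating the eigenvalue bound for partitions of random graphs into three or more parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider partitioning the nodes of a weighted graph into $k$ parts of equal size so as to maximize the weight inside the parts. On random instances, polynomial-time methods are not expected to improve the eigenvalue bound by a constant factor when $k$ is fixed. We study what improvement can be certified in a given time. The weights are independent, symmetric and subgaussian, which covers the unweighted random graph $G(n,1/2)$. For every $k\ge3$ and $D\le n/\mathrm{polylog}\,n$, we compute in time $n^{O(D)}$ a bound that is valid on all instances. With high probability it improves the eigenvalue bound by the fraction $\min\{1,(Dk^2/n)^{2/9}\}/\mathrm{polylog}\,n$. Already in polynomial time this exceeds the improvement from the best diagonal perturbation of the eigenvalue bound by a power of $n$. For Gaussian weights and fixed $k$, a reduction and a lower bound for low-degree polynomials give evidence that the exponent $2/9$ is optimal and cannot be reached for bisection.

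## 1. Introduction

Let $W$ be the weighted adjacency matrix of the complete graph on $V=[n]$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and let $w[S]$ be the weight of the edges inside $S$. Given sizes $m_1,\dots,m_k$ with sum $n$, let $Z^*$ be the maximum of $\sum_b w[S_b]$ over the partitions of $V$ with $|S_b|=m_b$.

A *random instance* has independent weights $W_{ij}=\xi_{ij}/\sqrt n$ for $i<j$, where the $\xi_{ij}$ follow a fixed symmetric subgaussian law of variance one. This includes Gaussian and centered uniform weights. Taking $\xi_{ij}=\pm1$ gives $G(n,1/2)$, up to an affine change of the objective.

We first fix some notation. The entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean or operator norm. For a symmetric matrix $A$, put $\|A\|_{(s)}=\max_{|S|\le s}\|A_{SS}\|$. We assume that $n$ is large and write $a\lesssim b$ for $a\le b\,(\log n)^{O(1)}$, with an absolute exponent. "With high probability" (w.h.p.) means with probability $1-o(1)$. Running times refer to real arithmetic, with symmetric eigendecomposition counted as a polynomial-time operation.

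For equal sizes, put
$$U(\varepsilon)=\frac{w[V]}k+\frac{(k-1)n}{2k}\,(2-\varepsilon).$$
An upper bound on $Z^*$ has *gain* $\varepsilon$ if it is at most $U(\varepsilon)$. Bounds must be valid for every input, and only their gain is assessed on random instances.

Eigenvalue bounds go back to Donath and Hoffman [11] and Rendl and Wolkowicz [22]. In the form given by Anjos and Neto [1, (9)], the eigenvalue bound is $Z^*\le U(2-\lambda_1)$. Its gain on a random instance is $O(n^{-1/2})$.

Building on [6], Anjos and Neto strengthen this bound with the distances between two-valued vectors and the spans of the leading eigenvectors. These distances are hard to compute, so they keep only the first $q$ of them and study experimentally how the quality grows with the running time. With their parameter $r=1-k$, the gain of such a truncation is at most $2-\lambda_{q+1}=O((q/n)^{2/3}+n^{-1/2})$. Searching a $q$-dimensional subspace, as in [2], takes time exponential in $q$. Gain $\varepsilon$ therefore costs $\exp(\Omega(\varepsilon^{3/2}n))$ by this route.

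For fixed $k$, there is evidence that constant gain is out of reach in polynomial time [3, 4, 14, 20]. For parts of size $m$, enumeration of small submatrices becomes effective at time about $\exp(m^2/n)$, as in sparse principal component analysis [10].

We show that for $k\ge3$ and $\varepsilon\le1/\mathrm{polylog}\,n$, gain $\varepsilon$ can be certified w.h.p. in time
$$n^{O(1)}\exp\big(\varepsilon^{9/2}\,nk^{-2}\,\mathrm{polylog}\,n\big).$$
The centered incidence vector of a part containing at most a third of the nodes has a large third moment. We certify that no vector with small entries and nearly maximal Rayleigh quotient has such a moment. The certificate uses the same nested eigenspaces as [1], but treats all of them together.

Several ingredients come from earlier work.

- Bounding a random cubic form by Cauchy–Schwarz and decoupling follows Ge and Ma [13].
- Trading time for accuracy through larger matrices follows [17, 21, 25], and our operators $N_j$ are of the kind used by Hastings [17]. See [26] for a recent application to third-order tensors with independent components.
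- Relying only on random signs is in the spirit of [16], and Proposition 3.3 is an operator analogue of a theorem of Krahmer and Ward [18].
- The closest certificates for subspaces are those of [9, 15], which exclude sparse vectors. As in [15], we treat a few large coordinates separately.

The certificates of [9, 13, 15, 26] assume independent random vectors, which the eigenvectors of a random graph do not provide. Lemma 3.2 is the main new step that removes this assumption.

Section 2 states the bounds and derives them from a certificate for third moments, which is constructed in Section 3. Section 4 compares them with diagonal perturbations. Section 5 gives the evidence for optimality, and Section 6 concludes.

## 2. Spectral bounds

Let $\gamma_j$ be the point above which the semicircle law on $[-2,2]$ has mass $j/n$. Let $\Omega$ be the event that $|\lambda_j-\gamma_j|\le2n^{-1/2}$ for all $j$. This event holds w.h.p. Indeed, after adding independent diagonal entries $\pm n^{-1/2}$, all eigenvalues are w.h.p. within $n^{-2/3+o(1)}$ of the $\gamma_j$ [12], and the added matrix has norm $n^{-1/2}$.

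**Theorem 2.1.** *Let $D\ge1$ be an integer, and let $t$ satisfy*
$$n^{-2/5}\le t\le1,\qquad D\log^4n\le nt^{3/2}.\tag{1}$$
*There is a deterministic test, running in time $n^{O(D)}$, with the following properties.*

*(a) If it accepts a symmetric matrix $W$, then every unit vector $x$ with $x^TWx\ge2-t$ satisfies*
$$\Big|\sum_ix_i^3\Big|\lesssim\sqrt t\,\|x\|_\infty+t^{9/8}(nD)^{-1/4}.\tag{2}$$

*(b) For a random instance, the probability that $\Omega$ holds and the test rejects is at most $n^{-2}$.*

The proof is given in Section 3. For a set $S$ of size $pn$, $0<p<1$, with incidence vector $\chi_S$, define the unit vector
$$x_S=\frac{\chi_S-p\mathbf 1}{\sqrt{np(1-p)}}.$$

**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds. Let $1\le D\le n/\log^{3C}n$ and*
$$\varepsilon(m)=\frac{\min\{1,(nD/m^2)^{2/9}\}}{\log^Cn}.$$
*In time $n^{O(D)}$ one can compute numbers $\beta_m$ such that $x_S^TWx_S\le\beta_{|S|}$ for every $W$ and every nonempty $S\ne V$. On a random instance, w.h.p., $\beta_m\le2-\varepsilon(m)$ for all $m\le n/3$. Writing $p_b=m_b/n$, every instance satisfies*
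$$Z^*\le\frac12\sum_bm_b(1-p_b)\beta_{m_b}+\max_{(S_b)}\sum_bp_b\langle\chi_{S_b},W\mathbf1\rangle-w[V]\sum_bp_b^2,\tag{3}$$
*where the maximum is over partitions with the prescribed sizes and is found by sorting $W\mathbf 1$.*

*In particular, for $k\ge3$ equal parts, where $k$ may depend on $n$, the bound (3) has w.h.p. gain*
$$\min\{1,(Dk^2/n)^{2/9}\}/\log^Cn.$$

*Proof.* Let $C_1$ be the exponent implicit in (2), and take $C=2C_1+8$. For $m\le n/3$, let $t$ be the power of two in $[\varepsilon(m),2\varepsilon(m))$. Since $\varepsilon(m)\ge(D/n)^{2/9}\log^{-C}n$, condition (1) holds. Put $\beta_m=2-t$ if the test accepts. Put $\beta_m=\lambda_1$ if it rejects or if $m>n/3$. Only $O(\log n)$ values of $t$ occur, so w.h.p. all the tests accept.

If $|S|=m\le n/3$, then $\|x_S\|_\infty\le m^{-1/2}$ and
$$\sum_i(x_S)_i^3=\frac{1-2p}{\sqrt{np(1-p)}}\ge\frac1{3\sqrt m}.$$
If the test accepts and $x_S^TWx_S\ge2-t$, then (2) gives
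$$\tfrac13\le\log^{C_1}n\,\Big(\sqrt t+t^{9/8}\big(m^2/(nD)\big)^{1/4}\Big)=o(1),$$
a contradiction. Hence the numbers $\beta_m$ are valid bounds. Finally,
$$2w[S]=np(1-p)\,x_S^TWx_S+2p\langle\chi_S,W\mathbf1\rangle-2p^2w[V].$$
Summing over the parts gives (3). For equal sizes, its right-hand side is $U(2-\beta_{n/k})$. ∎

**Remark.** The separation of the linear and quadratic terms in (3) follows [22]. For unequal sizes, treating these terms jointly may give further improvements. Our comparisons and optimality statements concern equal sizes.

## 3. On certifying third moments

For $\sigma\in\{\pm1\}^n$, let $A^\sigma=(\sigma_i\sigma_jA_{ij})$ be the *switching* of $A$ by $\sigma$. The law of a random instance is invariant under switching. We use the independence of the weights only to control the spectrum and the small submatrices of the resolvent. The rest of the proof uses only a random switching. From now on, $C$ denotes a constant that may change from line to line and may depend on the law of the weights.

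### 3.1. Small submatrices of the resolvent

Let $R_s=((2+s)I-W)^{-1}$. On $\Omega$, comparison with the semicircle law gives, for $n^{-2/5}\le s\le40$,
$$0\prec R_s\preceq\tfrac2sI,\qquad \operatorname{tr}R_s\le1.1\,n,\qquad\operatorname{tr}R_s^2\le Cns^{-1/2}.\tag{4}$$

**Lemma 3.1.** *Let $n^{-2/5}\le s\le40$, and let $L\ge1$ be an integer with $L\log^2n\le ns^{3/2}$. On $\Omega$, outside an event of probability $n^{-3}$, there is a scalar $\theta$ such that*
$$\|R_s-\theta I\|_{(L)}\le Cs^{-1/4}\sqrt{L\log n/n}.$$

*Proof.* Fix $S$ with $|S|\le L$, and let $R'$ be the resolvent at $2+s$ of $W_{S^cS^c}$. The Schur complement formula gives
$$\big((R_s)_{SS}\big)^{-1}=(2+s)I-W_{SS}-W_{SS^c}R'W_{S^cS}.$$
By interlacing, on $\Omega$ the matrix $R'$ also satisfies (4), and $|\operatorname{tr}R_s-\operatorname{tr}R'|\le2L/s$.

Condition on any $W_{S^cS^c}$ for which $R'$ satisfies (4). For a unit $v\in\mathbb R^S$, the vector $\zeta=\sqrt n\,W_{S^cS}v$ has independent, centered, uniformly subgaussian entries of variance one. Put $a=10L\log n$. By the Hanson–Wright inequality [23] and the subgaussian tail bound, with probability at least $1-4e^{-a}$,
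$$|\zeta^TR'\zeta-\operatorname{tr}R'|\le C\big(\sqrt a\,\|R'\|_F+a\|R'\|\big),\qquad|v^TW_{SS}v|\le C\sqrt{a/n}.$$
Take a union bound over $S$ and over a $1/4$-net of at most $9^L$ vectors $v$. Since $a\le ns^{3/2}$, we obtain for all $S$
$$\Big\|\big((R_s)_{SS}\big)^{-1}-\big(2+s-\tfrac1n\operatorname{tr}R_s\big)I\Big\|\le Cs^{-1/4}\sqrt{a/n}=o(1).$$
The scalar in parentheses is at least $0.9$, so the claim follows by inversion. ∎

### 3.2. Quadratic forms in squared coordinates

In this subsection, $Q$ and $H$ are deterministic symmetric $n\times n$ matrices. We assume that $0\preceq Q\preceq I$ and that $H$ has zero diagonal. We also fix $0<\rho\le1$ and $\Delta>0$. The aim is to certify a bound on $z^THz$ when $z$ is, approximately, the entrywise square of a vector $Q^{1/2}c$.

Put $g_j=Q^{1/2}e_j$, so that $\langle g_i,g_j\rangle=Q_{ij}$ and $\sum_jg_jg_j^T=Q$. On $(\mathbb R^n)^{\otimes D}$, let $A_j^l$ contract the $l$-th factor with $g_j$, and define
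$$N_j=\sum_{l=1}^D(A_j^l)^TA_j^l,\qquad\tilde N_j=\min(N_j,\ell\rho),\qquad\ell=13\log n.$$
The minimum is applied to the eigenvalues. For positive semidefinite matrices $Z_j$ we have
$$\Big\|\sum_jZ_j\otimes\tilde N_j^2\Big\|\le2\ell^2\rho\,\max_{|S|\le D}\Big\|\sum_{j\in S}Z_j\Big\|.\tag{5}$$

To see this, let $F_j=I-(I-g_jg_j^T)^{\otimes D}$. This matrix commutes with $N_j$. On an eigenspace where $N_j=\nu$, we have $F_j\ge1-e^{-\nu}\ge\min(\nu,1)/2$. Hence $\tilde N_j^2\preceq2\ell^2\rho F_j$. Now put $M_j=g_jg_j^T$ and $M_0=I-Q$. The matrices $M_{i_1}\otimes\dots\otimes M_{i_D}$ are positive semidefinite and sum to $I$, and $F_j$ is the sum of those whose indices include $j$. This proves (5).

For $E\subseteq[n]$ with $|E|\le D$, let $\Pi_E$ project onto the eigenspaces of $\sum_{j\notin E}\exp(N_j/\rho)$ with eigenvalue at most $n^7$. Since $(\nu-\ell)_+^2\le e^{\nu-\ell}$,
$$\|(N_j-\tilde N_j)\Pi_E\|\le\rho n^{-3}\qquad(j\notin E).\tag{6}$$
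Let $B_j^E=\Pi_E\tilde N_j\Pi_E$ for $j\notin E$, let $B_j^E=0$ for $j\in E$, and put $B_j=\bigoplus_EB_j^E$. Inequality (5) remains true with $B_j$ in place of $\tilde N_j$.

We say that $(Q,H)$ *passes* with parameters $(\rho,\Delta)$ if
$$\max_{|S|\le D}\Big\|\sum_{i\in S}\Big(\sum_jH_{ij}B_j\Big)^2\Big\|\le D\rho\Delta^2\log^4n,\qquad\Big\|\sum_{i,j}H_{ij}B_i\otimes B_j\Big\|\le D\rho\Delta\log^4n.\tag{7}$$
This can be checked in time $n^{O(D)}$.

For the rest of Section 3, $L$ is the least odd integer with $L\ge10D\log n$, and $\sigma$ is uniform on $\{\pm1\}^n$. A direct use of the matrix Khintchine inequality would lose a factor $D$ in the first condition of (7). The next lemma avoids this loss by working with polynomials in $\sigma$. A related passage from a random matrix to a deterministic operator is used in [5].

**Lemma 3.2.** *If $\|Q\|_{(L)}\le\rho$ and $\|H\|_{(L)}\le\Delta$, then $(Q,H^\sigma)$ satisfies the first condition of (7) with probability at least $1-n^{-6}$.*

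*Proof.* Fix $S$ and $E$. The indices $i,j$ below range over $[n]\setminus E$. Let $h_j\in\mathbb R^S$ be the restriction to $S$ of column $j$ of $H$, and put $G_{ij}=\langle h_i,h_j\rangle$. Then $\|h_j\|\le\Delta$, and $\|\sum_{j\in S'}h_jh_j^T\|\le\Delta^2$ for $|S'|\le D$. We must bound $\|Y\|^2$, where
$$Y=\sum_j\sigma_j\,h_j\otimes B_j^E.$$

Let $\psi(\sigma)=\sum_T\psi_T\prod_{j\in T}\sigma_j$ be a polynomial of degree less than $L$ with coefficients in $(\mathbb R^n)^{\otimes D}$. Norms and inner products of such polynomials include the expectation over $\sigma$. We claim that
$$\|Y\psi\|^2\le\Lambda\|\psi\|^2,\qquad\Lambda=C\ell^2L\rho\Delta^2.\tag{8}$$

We may assume $\psi=\Pi_E\psi$ and $\|\psi\|=1$. Multiplication by $\sigma_j$ equals $\partial_j+\partial_j^*$. Here $\partial_j$ deletes $\sigma_j$ from the monomials containing it and annihilates the others. We have $\sum_j\|\partial_j\psi\|^2\le L$, and $\partial_i$ commutes with $\partial_j^*$ for $i\ne j$.

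By Cauchy–Schwarz and (5),
$$\Big\|\sum_jh_j\otimes\tilde N_j\partial_j\psi\Big\|^2\le L\,\Big\|\sum_jh_jh_j^T\otimes\tilde N_j^2\Big\|\le2\ell^2L\rho\Delta^2.\tag{9}$$
This bounds the part of $Y\psi$ involving $\partial_j$. For the part involving $\partial_j^*$, drop the outer projection and replace $\tilde N_j$ by $N_j$. By (6), the replacement changes the norm by at most $\rho\Delta n^{-2}$. Commuting $\partial_i$ and $\partial_j^*$ gives
$$\Big\|\sum_jh_j\otimes N_j\partial_j^*\psi\Big\|^2\le\sum_jG_{jj}\|N_j\psi\|^2+\sum_{i,j}G_{ij}\langle\partial_i\psi,N_jN_i\partial_j\psi\rangle.$$
The first sum is at most $C\ell^2D\rho\Delta^2$, by (5) and (6). In the second we use
$$N_jN_i=N_iN_j+Q_{ij}\sum_l\big((A_j^l)^TA_i^l-(A_i^l)^TA_j^l\big).$$
The second sum thus equals
$$\Big\|\sum_jh_j\otimes N_j\partial_j\psi\Big\|^2+\sum_{l,i,j}(G\circ Q)_{ij}\langle A_j^l\partial_i\psi,A_i^l\partial_j\psi\rangle-\sum_{l,i,j}(G\circ Q)_{ij}\langle A_i^l\partial_i\psi,A_j^l\partial_j\psi\rangle.$$
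The first term is controlled by (6) and (9). The last sum is nonnegative because $G\circ Q\succeq0$, so it can be dropped.

For the middle sum, fix $l$ and omit it from the notation. When $i\ne j$,
$$\langle A_j\partial_i\psi,A_i\partial_j\psi\rangle=\sum_{T\ni i,j}\langle A_j\psi_{T\setminus j},A_i\psi_{T\setminus i}\rangle,$$
and only sets with $|T|\le L$ contribute. By Schur's inequality, $\|G\circ Q\|_{(L)}\le\max_jG_{jj}\cdot\|Q\|_{(L)}\le\Delta^2\rho$. Grouping by $T$, the terms with $i\ne j$ therefore sum to at most
$$\Delta^2\rho\sum_T\sum_{j\notin T}\|A_j\psi_T\|^2.$$
The terms with $i=j$ sum to at most the same expression with $j\in T$. Together they are at most $\Delta^2\rho\sum_j\|A_j\psi\|^2\le\Delta^2\rho$, since $Q\preceq I$. Summing over $l$ gives $D\rho\Delta^2$, which proves (8).

Now let $\psi_0$ be a constant unit vector and $a_r=\mathbb E\langle\psi_0,(Y^TY)^r\psi_0\rangle$. Apply (8) to $(Y^TY)^{(L-1)/2}\psi_0$. With Jensen's inequality this gives
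$$a_L\le\Lambda a_{L-1}\le\Lambda a_L^{(L-1)/L}.$$
Hence $\mathbb E\operatorname{tr}(Y^TY)^L\le n^D\Lambda^L$, and $\|Y\|^2>e\Lambda$ has probability at most $n^De^{-L}$. A union bound over the at most $(n+1)^{2D}$ pairs $(S,E)$ completes the proof. ∎

**Proposition 3.3.** *Under the hypotheses of Lemma 3.2, the pair $(Q,H^\sigma)$ passes with probability at least $1-n^{-3}$.*

*Proof.* Let $X=\sum_{i\ne j}\sigma_i\sigma_jH_{ij}B_i\otimes B_j$. With an independent copy $\sigma'$ of $\sigma$, put
$$Y_i=\sum_j\sigma'_jH_{ij}B_j,\qquad X'=\sum_i\sigma_iB_i\otimes Y_i.$$
The decoupling inequality [8] states that $\Pr(\|X\|>u)\le C\Pr(\|X'\|>u/C)$. By Lemma 3.2 and (5), with probability at least $1-n^{-6}$,
$$v:=\Big\|\sum_iB_i^2\otimes Y_i^2\Big\|\le CD\rho^2\Delta^2\log^6n.$$
Given $\sigma'$, the tail bound for matrix Rademacher series [24] is $\Pr(\|X'\|>u)\le2de^{-u^2/(2v)}$, where $d=n^{O(D)}$ is the order of $X'$. Taking $u=CD\rho\Delta\log^{7/2}n$ gives the second condition of (7). ∎

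We now show what passing certifies. Put $\|f\|_*=\|f\|+\|f\|_1/\sqrt D$. Sort the entries of $f$ by magnitude and cut them into blocks of length $D$. This writes $f$ as a sum of vectors with at most $D$ nonzero entries each, whose norms sum to at most $\|f\|_*$. Consequently,
$$|f^THf'|\le\|H\|_{(2D)}\|f\|_*\|f'\|_*.\tag{10}$$

Call $y$ *admissible* for $(Q,\rho)$ if there is a vector $c$ with
$$\|c\|\lesssim1,\qquad\|y-Q^{1/2}c\|^2\lesssim\rho,\qquad\|y\|_\infty^2\lesssim\rho/D.$$

**Proposition 3.4.** *Suppose that $\|Q\|_{(D)}\le\rho$, that $\|H\|_{(2D)}\le\Delta$, and that $(Q,H)$ passes. If $y,y'$ are admissible and $z=y\circ y'$, then $|z^THz|\lesssim\rho\Delta/D$. The implicit exponent depends only on those in the definition of admissibility.*

*Proof.* For a unit vector $\eta$, let $b(\eta)=(\langle\eta,B_j\eta\rangle/D)_{j\in[n]}$. By (7) and the block decomposition,
$$|b(\eta)^THb(\eta')|\lesssim\rho\Delta/D,\qquad|f^THb(\eta)|\lesssim\Delta\sqrt{\rho/D}\,\|f\|_*.$$
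Also $4\,y\circ y'=(y+y')\circ(y+y')-(y-y')\circ(y-y')$, and $y\pm y'$ are admissible. In view of (10), it suffices to show that every admissible $y$ satisfies
$$y\circ y=\|c\|^2b(\eta)+f,\qquad\|f\|_*\lesssim\sqrt{\rho/D},\tag{11}$$
for some unit vector $\eta$.

Let $u=Q^{1/2}c$ and $E=\{j:u_j^2>\rho\|c\|^2/D\}$. Any $D$ entries of $u$ have squared norm at most $\rho\|c\|^2$, so $|E|<D$. Let $\tilde u$ be $u$ with its entries in $E$ set to zero. Then $\|y-\tilde u\|^2\lesssim\rho$, $\|y+\tilde u\|\lesssim1$ and $\|y+\tilde u\|_\infty^2\lesssim\rho/D$. Therefore
$$\|y\circ y-\tilde u\circ\tilde u\|_*\lesssim\sqrt{\rho/D}.$$

It remains to represent $\tilde u\circ\tilde u$, and by homogeneity we may take $\|c\|=1$. Let $\eta=c^{\otimes D}$, placed in block $E$. For $j\notin E$, using $\|g_j\|^2\le\rho$,
$$\langle\eta,N_j\eta\rangle=Du_j^2,\qquad\langle\eta,e^{N_j/\rho}\eta\rangle\le(1+2u_j^2/\rho)^D\le e^2.$$
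Hence $\|\eta-\Pi_E\eta\|\le en^{-3}$. With (6) and $\|N_j\|\le D\rho$, this gives $|b(\eta)_j-\tilde u_j^2|\le7\rho n^{-3}$ for all $j$. This proves (11). ∎

### 3.3. Proof of Theorem 2.1

**The test.** Put $t_j=4^jt$ for $0\le j\le J$, where $J$ is the least index with $t_J\ge5$. Write
$$\mu=t^{3/2},\qquad\mu_j=8^j\mu,\qquad\tau=(nD)^{-1/2},\qquad\Delta_j=\sqrt{\mu_jD/n}\,\log^2n.$$
Let $P_j$ project onto the eigenvectors of $W$ with eigenvalue at least $2-t_j$, and let $P_{-1}=0$. Define
$$K_j=t_j(R_{t_j}-R_{2t_j})=t_j^2R_{t_j}R_{2t_j},\qquad Q_r=\sum_{j\le r}4^{-j}(P_j-P_{j-1}).$$
Let $H_j$ be the off-diagonal part of $K_j$. The test accepts if the following conditions hold for all $0\le j,r\le J$.

1. $\lambda_n\ge-3$ and $\lambda_1\le2+t/2$.
2. $\|K_j\|_{(2D)}\le\mu_j\log n$ and $\|H_j\|_{(2D)}\le\Delta_j$.
3. With $\Delta=\Delta_j$, the pair $(P_r,H_j)$ passes for $\rho=\min\{1,6\mu_r\log n\}$, and the pair $(Q_r,H_j)$ passes for $\rho=\min\{1,12\cdot2^r\mu\log n\}$.

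Condition 1 implies $P_J=I$ and $P_j\preceq6K_j$. Together with condition 2, this shows that the stated values of $\rho$ bound $\|P_r\|_{(2D)}$ and $\|Q_r\|_{(2D)}$.

**Proof of (b).** Condition 1 holds on $\Omega$. Apply Lemma 3.1 at $t_j$ and $2t_j$. For some scalar $\theta_j$ it gives
$$\|K_j-\theta_jI\|_{(L)}\le C\sqrt{\mu_jL\log n/n}\le C\mu_j.$$
By (4), $\operatorname{tr}K_j\le Cn\mu_j$, so $|\theta_j|\le C\mu_j$. Thus condition 2 holds even with $L$ in place of $2D$, and so do the resulting bounds on $P_r$ and $Q_r$.

Fix a matrix $W$ with these properties and replace it by $W^\sigma$. Conditions 1 and 2 are unchanged. Each pair $(Q,H)$ in condition 3 becomes $(Q^\sigma,H^\sigma)$. Replacing $Q$ by $Q^\sigma$ conjugates all the $B_j$ by one orthogonal matrix, so this pair passes exactly when $(Q,H^\sigma)$ does. Proposition 3.3 and a union bound over $O(\log^2n)$ pairs prove (b), because $W^\sigma$ has the same law as $W$.

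**Proof of (a).** By (1), we have $D\le n\mu$. Hence
$$\Delta_j\lesssim\mu_j,\qquad\Delta_j/D\lesssim\tau\sqrt{\mu_j}\le\mu_j/D.$$
Conditions 1 and 2 give, for every vector $z$,
$$\|P_jz\|^2\lesssim\mu_j\|z\|^2+|z^TH_jz|.\tag{12}$$

*Step 1: removing large entries.* By (10) and (12), every $f$ satisfies $\|P_jf\|^2\le\alpha\|f\|^2+\beta\|f\|_1^2$, with $\alpha\lesssim\mu_j$ and $\beta\lesssim\tau\sqrt{\mu_j}$. Let $v$ be a unit vector in the range of $P_j$, and let $f$ consist of its entries with $v_i^2>2\beta$. Then
$$\|f\|^4=\langle f,v\rangle^2\le\|P_jf\|^2\le\alpha\|f\|^2+\tfrac12\|f\|^4,$$
so $\|f\|^2\le2\alpha$.

Let $x$ be as in (a). Since $x^T((2+t/2)I-W)x\le3t/2$, we have $\|x-P_jx\|^2\le2\cdot4^{-j}$. Put $v_j=(P_j-P_{j-1})x$, so that $\|v_j\|^2\le8\cdot4^{-j}$. Deleting the large entries of $v_j$ as above gives a vector $y_j$ with
$$\|y_j\|^2\lesssim4^{-j},\qquad\|v_j-y_j\|^2\lesssim4^{-j}\mu_j,\qquad\|y_j\|_\infty^2\lesssim4^{-j}\tau\sqrt{\mu_j}.\tag{13}$$
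The partial sums $s_r=y_0+\dots+y_r$ therefore satisfy
$$\|s_r-P_rx\|^2\lesssim2^r\mu,\qquad\|s_r\|_\infty^2\lesssim\tau\sqrt\mu.\tag{14}$$
Note that $2^J\mu=O(t)$ and $8^J\mu=O(1)$. From (12) and (13), for every $z$,
$$\langle y_j,z\rangle^2\lesssim4^{-j}\big(\mu_j\|z\|^2+|z^TH_jz|\big).\tag{15}$$

Put $\Theta=\tau\mu^{3/2}$, the square of the last term in (2). Expand $\langle s_J,s_J\circ s_J\rangle$ into $O(\log^3n)$ terms $\langle y_a,y_b\circ y_j\rangle$, ordering the indices of each term so that $a\le b\le j$. We apply (15) to the smallest index when $b\ge j/2$, and to the largest index otherwise.

*Step 2: terms with $b\ge j/2$.* Let $z=y_b\circ y_j$. By (13), the vectors $2^by_b$ and $2^jy_j$ are admissible for $P_j$ with its value of $\rho$. Proposition 3.4 and (13) give
$$|z^TH_az|\lesssim4^{-b-j}\mu_j\tau\sqrt{\mu_a},\qquad\|z\|^2\lesssim4^{-b-j}\tau\sqrt{\mu_b}.$$
Since $\mu_a\sqrt{\mu_b}\le\mu_j\sqrt{\mu_a}$, inequality (15) yields
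$$\langle y_a,z\rangle^2\lesssim4^{-a-b-j}\mu_j\tau\sqrt{\mu_a}=2^{\,j-2b-a/2}\,\Theta\le\Theta.$$

*Step 3: terms with $b<j/2$.* For fixed $j\ge1$, these terms sum to $3\langle y_j,z\rangle$, where $z=s_r\circ s_r$ and $r=\lceil j/2\rceil-1$. We have $P_rx=Q_r^{1/2}c$ with $c=\sum_{i\le r}2^iv_i$, and $\|c\|\lesssim1$. By (14), $s_r$ is admissible for $Q_r$ with its value of $\rho$. Hence
$$|z^TH_jz|\lesssim2^r\mu\,\tau\sqrt{\mu_j}\le4^j\Theta.$$

To bound $\|z\|$, note that $\|x-s_r\|^2\lesssim4^{-r}+2^r\mu\lesssim4^{-r}\lesssim2^{-j}$. In each coordinate, $|s_r|$ is at most $2|x|$ or at most $2|x-s_r|$. Therefore
$$\|z\|^2\le16\|x\|_\infty^2+4\|s_r\|_\infty^2\|x-s_r\|^2\lesssim\|x\|_\infty^2+2^{-j}\tau\sqrt\mu.$$
Substituting in (15),
$$\langle y_j,z\rangle^2\lesssim2^j\mu\|x\|_\infty^2+\Theta\lesssim t\|x\|_\infty^2+\Theta.$$

*Step 4: returning to $x$.* Steps 2 and 3 give $|\langle s_J,s_J\circ s_J\rangle|\lesssim\sqrt t\,\|x\|_\infty+\sqrt\Theta$. By (14), the vector $f=x-s_J$ satisfies $\|f\|^2\lesssim t$ and $\|f\|_\infty\lesssim\|x\|_\infty+(\tau\sqrt\mu)^{1/2}$. Thus
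$$\Big|\sum_ix_i^3-\sum_i(x_i-f_i)^3\Big|\le3\|x\|_\infty(\|f\|+\|f\|^2)+\|f\|_\infty\|f\|^2\lesssim\sqrt t\,\|x\|_\infty+t(\tau\sqrt\mu)^{1/2}.$$
The last term is at most $\sqrt\Theta$, because $t^2\le\mu$. This proves (2). ∎

## 4. Diagonal perturbations

The eigenvalue bound remains valid when a diagonal matrix of trace zero is added to $W$, and the best such matrix is found by semidefinite programming [1, Section 4]. The next result limits the gain obtained in this way. Its proof is a quantitative version of a construction of Montanari and Sen [20].

**Proposition 4.1.** *On a random instance, w.h.p., every diagonal matrix $T$ of trace zero satisfies $2-\lambda_1(W+T)\lesssim n^{-2/5}$.*

*Proof.* Let $t=n^{-2/5}$, $A=(2+t)I-W$, and
$$F=t^3R_tR_{2t}R_{4t}=t\big(\tfrac13R_t-\tfrac12R_{2t}+\tfrac16R_{4t}\big).$$
On $\Omega$ we have $0\preceq A\preceq6I$, $F\succeq0$, $\operatorname{tr}F\ge nt^{3/2}/C$ and $\operatorname{tr}(AF)\le Cnt^{5/2}$. Put $\hat F=nF/\operatorname{tr}F$. Lemma 3.1 with $L=1$ gives
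$$|\hat F_{ii}-1|\lesssim(nt^{3/2})^{-1/2}=\sqrt t.$$
Let $M=\operatorname{Diag}(\hat F_{ii}^{-1/2})$. The matrix $X=M\hat FM$ is positive semidefinite with unit diagonal, and
$$\operatorname{tr}(AX)=\|A^{1/2}M\hat F^{1/2}\|_F^2\le2\operatorname{tr}(A\hat F)+12n\|M-I\|^2\lesssim nt.$$
Finally, $n\lambda_1(W+T)\ge\operatorname{tr}(WX)=(2+t)n-\operatorname{tr}(AX)$. ∎

For $k\ge3$, Theorem 2.2 with $D=1$ has gain at least $n^{-2/9-o(1)}$. This exceeds the gain of the best diagonally perturbed eigenvalue bound by a factor of at least $n^{8/45-o(1)}$.

## 5. Computational limits

In this section the weights are Gaussian, $k\ge2$ is fixed and divides $n$, and constants may depend on $k$. We use the quiet planting method of [3, 4], applied to a basis of the leading eigenspace.

Let $n^{-2/5}\le\varepsilon\le1$. For a small constant $c>0$, put $q=\lfloor c\varepsilon^{3/2}n\rfloor$ and $s=c\varepsilon$. Let $b_1,\dots,b_k\in\mathbb R^{k-1}$ be the vertices of a centered regular simplex with $\|b_i\|^2=k-1$. Consider two laws for an $n\times q$ matrix $\Gamma$.

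- Under $\mathbb Q$, the entries are independent standard Gaussians.
- Under $\mathbb P$, first draw a uniform $q\times(k-1)$ matrix $O$ with orthonormal columns. The rows are then independent copies of $Oy+(I-OO^T)g$, where $y=\sqrt{1-s}\,b_\iota+\sqrt s\,g'$. The label $\iota$ is uniform in $[k]$, and $g,g'$ are independent standard Gaussian vectors.

**Proposition 5.1.** *(a) A valid upper bound that has gain $\varepsilon$ w.h.p. on Gaussian instances distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$, at polynomial extra cost.*

*(b) Let $\kappa=9/2$ if $k\ge3$, and $\kappa=3$ if $k=2$. For some $c'>0$, every polynomial $f$ in the entries of $\Gamma$ of degree at most $c'\varepsilon^\kappa n$ satisfies $(\mathbb E_{\mathbb P}f)^2\le2\,\mathbb E_{\mathbb Q}f^2$.*

The calculation in (b) is of a standard kind. For $k=2$ it is essentially known [7, 19].

*Proof.* (a) Sample the eigenvalues of a matrix from the Gaussian orthogonal ensemble, scaled to $[-2,2]$. Assign to the $q$ largest a uniform orthonormal basis of the column space of $\Gamma$. Assign to the others a uniform orthonormal basis of its orthogonal complement. Call the resulting matrix $\tilde W$, and use its off-diagonal entries as weights. Under $\mathbb Q$ this is a Gaussian instance.

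Under $\mathbb P$, w.h.p. changing at most $\sqrt n\log n$ labels makes all classes equal in size. Let $Y$ be the matrix whose rows are the simplex vertices of the new labels. Then $\|Y\|_F^2=(k-1)n$, and w.h.p. $\|Y-\Gamma O\|_F^2\le C(sn+\sqrt n\log n)$. The columns of $\Gamma O$ lie in the span of the $q$ leading eigenvectors. Hence, by eigenvalue rigidity and for $c$ small, w.h.p.
$$\operatorname{tr}(Y^T\tilde WY)\ge(k-1)n\,\lambda_q(\tilde W)-5\|Y-\Gamma O\|_F^2\ge(k-1)n(2-\varepsilon/2).$$
The partition given by the new labels has value
$$\frac{w[V]}k+\frac{\operatorname{tr}(Y^T\tilde WY)-(k-1)\operatorname{tr}\tilde W}{2k}.$$
Since $|\operatorname{tr}\tilde W|\le\log n$ w.h.p., this exceeds $U(\varepsilon)$. Comparing the bound with $U(\varepsilon)$ thus distinguishes the two laws.

(b) Let $\varphi=\sum_r\varphi_r$ be the Hermite expansion, by degree, of the density of $y$ with respect to the standard Gaussian law. The first two moments of $y$ are Gaussian, and so is the third when $k=2$. Thus $\varphi_r=0$ for $0<r<r_0$, where $r_0=3$ for $k\ge3$ and $r_0=4$ for $k=2$. The component $\varphi_r$ depends on $s$ only through the factor $(1-s)^{r/2}$, and $\varphi$ is square integrable at $s=1/2$. Hence $\|\varphi_r\|^2\le C2^r$.

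For two matrices $O,O'$ and a standard Gaussian vector $g$,
$$|\mathbb E\,\varphi_r(O^Tg)\varphi_r(O'^Tg)|\le\|O^TO'\|^r\|\varphi_r\|^2.$$
For independent uniform $O,O'$, each entry of $O^TO'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^q$. So $\mathbb E\|O^TO'\|^d\le(Cd/q)^{d/2}$.

It follows that the degree-$d$ component of $d\mathbb P/d\mathbb Q$, for $1\le d\le n$, has squared norm at most
$$(Cd/q)^{d/2}\,z^{-d}\Big(1+C\sum_{r\ge r_0}(2z)^r\Big)^n$$
for every $0<z\le1/4$. With $z=(d/n)^{1/r_0}/4$, this is at most $\big(C(d/q)^{1/2}(n/d)^{1/r_0}\big)^d$. That quantity is at most $2^{-d}$ when $d\le q^3/(C'n^2)$ if $r_0=3$, and when $d\le q^2/(C'n)$ if $r_0=4$. Summing over $d$ and applying Cauchy–Schwarz proves (b). ∎

Under the low-degree heuristic [4], the failure of polynomials of degree $D$ indicates that time exponential in $D$ is needed, up to logarithmic factors in the exponent. Proposition 5.1 then suggests that, in time $n^{O(D)}$, the gain $(D/n)^{2/9}$ is optimal up to logarithms for fixed $k\ge3$. It also suggests that the gain for bisection cannot exceed about $(D/n)^{1/3}$. This is evidence, and not a lower bound for all algorithms.

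## 6. Conclusion

For random symmetric weights and three or more equal parts, third moments reduce the cost of a small gain $\varepsilon$ from exponential in $\varepsilon^{3/2}n$ to exponential in $\varepsilon^{9/2}n/k^2$, up to logarithmic factors. The results are asymptotic, and we make no claim about their performance on small graphs. Three questions remain open here: whether the symmetry assumption can be removed, so as to cover $G(n,p)$ with $p\ne1/2$; whether the logarithmic factors are needed; and whether the dependence on $k$ is optimal.
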